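\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{property}{Property}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}

\title{Exactly five local association measures have transitive signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Let $X$ and $Z$ be conditionally independent given $Y$. Jiang, Ding and Geng (2015) show that a non-negative density or distribution association passes from the pairs $(X,Y)$ and $(Y,Z)$ to the pair $(X,Z)$. We determine every local measure of a conditional distribution that has this property. Under three elementary requirements on a sign there are exactly five: the density, hazard, reversed hazard, two-sided hazard and distribution associations. Without locality there is a continuum. We give a two-parameter scale of transitive measures that joins the distribution association to the density association, and a sharp bound on the stringency that $(X,Z)$ inherits. When conditional independence is weakened to non-negative conditional association, only the distribution association stays transitive. We also give necessary and sufficient conditions on $f(x,z|y)$ for each of these associations between $X$ and $Z$ to be non-negative whatever the distribution of $Y$.
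\end{quotation}

\section{Introduction}

Findings from separate studies are often chained together. A trial reports that a drug lowers blood pressure, a cohort study reports that lower blood pressure goes with milder strokes, and the drug is then expected to go with milder strokes. Even if the drug acts only through blood pressure, this step is valid for some association measures and invalid for others. Which measures allow it? How stringent a conclusion may be drawn? What is left when the drug also acts directly?

Cox and Wermuth (2003) give a condition under which marginalization cannot reverse a monotone dependence, and VanderWeele and Robins (2010) propagate signs along a directed acyclic graph. Jiang, Ding and Geng (2015), hereafter JDG, examine four measures. Under conditional independence they show that the density and distribution associations are transitive (their Theorems 1 and 2; we use the numbering of the arXiv version), and that the expectation association and the correlation are not. The two positive results correspond to the composition of totally positive kernels (Karlin, 1968) and of stochastically monotone kernels (Daley, 1968; Siburg and Strothmann, 2021). Lynch, Mimmack and Proschan (1987) prove a composition theorem for the hazard rate order. Fuchs and Wang (2026) study a multivariate form of the reversed hazard association and its stability under Markov products. Without conditional independence, the standard condition for a non-negative marginal density association is multivariate total positivity of order two, or MTP$_2$ (Karlin and Rinott, 1980; Fallat et al., 2017). Each of these results verifies transitivity for a measure chosen in advance.

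In this paper the measure is the unknown. Our main result, Theorem~\ref{th:five}, says that exactly five local measures have transitive signs. That these five are transitive follows from the work just cited; the new assertion is that there are no others. We then show that Theorems 1 and 2 of JDG are the two ends of a continuum of transitivity theorems for measures that are not local, and we put them in a sharp quantitative form. Without conditional independence, we characterize the distribution association as the only transitive measure. We also replace the hypotheses of Theorem 5 of JDG, and MTP$_2$, by the weakest possible condition on $f(x,z|y)$.

Section 2 defines the measures. Section 3 treats transitivity under conditional independence, and Section 4 removes that assumption. Section 5 gives a numerical illustration and Section 6 states what remains open. The proofs are in the Appendix.

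\section{Association measures, stringencies and sign rules}

Each variable takes values in a Borel subset of the line, and conditional distributions are specified at every value of the conditioning variable. Write $F(y|x)=P(Y\le y|X=x)$ and $S=1-F$. Densities $f$ may be taken with respect to any measure that dominates the distributions being compared.

\begin{defi}\label{def:five}
The following associations of $Y$ with $X$ are called non-negative when the stated condition holds for all $x<x'$ and all real $y<y'$:
\begin{enumerate}[(1)]
\item density association: $f(y|x')f(y'|x)\le f(y|x)f(y'|x')$;
\item hazard association: $S(y|x')S(y'|x)\le S(y|x)S(y'|x')$;
\item reversed hazard association: $F(y|x')F(y'|x)\le F(y|x)F(y'|x')$;
\item two-sided hazard association: both (2) and (3);
\item distribution association: $F(y|x')\le F(y|x)$.
\end{enumerate}
\end{defi}

In the smooth case, (1) to (3) say that the mixed partial derivatives of $\ln f$, $\ln S$ and $\ln F$ are non-negative.

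We can place these measures on a common scale. If a unit with $Y=y$ enters a study with probability $w(y)$, the observed conditional distribution is
\[
F_w(y|x)=\frac{E\{w(Y)I(Y\le y)\,|\,x\}}{E\{w(Y)\,|\,x\}}.
\]

\begin{defi}\label{def:level}
For $a,b\in[1,\infty]$, let $\cW_{a,b}$ consist of the measurable functions $0<w\le1$ on the values of $Y$ such that
\[
w(y')\le a\,w(y)\quad\text{and}\quad w(y)\le b\,w(y')\qquad\text{for all } y<y'.
\]
The association of $Y$ with $X$ is non-negative at stringency $(a,b)$ if $F_w(y|x)$ is non-increasing in $x$ for all $y$ and all $w\in\cW_{a,b}$.
\end{defi}

Thus the distribution association must survive every selection bias of a given size. Bounded ratios of selection probabilities are used by Aronow and Lee (2013). M\"uller et al.\ (2017) use a similar bound on marginal utilities to interpolate between first- and second-order stochastic dominance.

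\begin{property}\label{pr:corners}
The stringencies $(\infty,\infty)$, $(\infty,1)$, $(1,\infty)$ and $(1,1)$ give the density, hazard, reversed hazard and distribution associations, respectively.
\end{property}

These four cases are known (Whitt, 1980; Cap\'era\`a, 1988; Lehrer and Wang, 2023). They show that (1) implies (4), and that each of (2) and (3) implies (5).

\begin{example}\label{ex:distinct}
Let $X$ be binary, and list the distributions of $Y$ given $X=0$ and $X=1$ up to normalization. The pair $(4,2,3,1)$, $(1,3,2,4)$ satisfies (4) but not (1). The pair $(1,1,0)$, $(1,0,1)$ satisfies (2) but not (3). The pair $(1,0,1)$, $(0,1,1)$ satisfies (3) but not (2). Hence the five measures are different.
\end{example}

To range over all measures, we identify a measure with the set of cases in which it is non-negative. A {\it table} is a conditional distribution $P(y|x)$ for two variables with finitely many levels, a level being a value of positive probability. Its {\it rows} are the distributions of $Y$, in increasing order of $x$.

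\begin{defi}\label{def:rule}
A sign rule is a class $\cA$ of tables such that:
\begin{enumerate}[(i)]
\item $\cA$ contains every table with identical rows, and every concordant table, meaning one in which $x<x'$ and $P(y|x)P(y'|x')>0$ imply $y\le y'$;
\item $\cA$ contains no $2\times2$ table with a negative risk difference;
\item $\cA$ is closed under limits of the probabilities $P(y|x)$ on a fixed finite set of values.
\end{enumerate}
The rule is transitive if $X\ind Z|Y$, $P(y|x)\in\cA$ and $P(z|y)\in\cA$ imply $P(z|x)\in\cA$.
\end{defi}

\begin{defi}\label{def:local}
A $k$-block of a table is formed in two steps. First keep at most $k$ consecutive rows. Then choose at most $k$ consecutive levels $y_j<\dots<y_{j'}$ among those that $Y$ still takes, and replace $Y$ by $\min\{\max(Y,y_j),y_{j'}\}$. A sign rule is local if, for some $k$, it contains every table all of whose $k$-blocks it contains.
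\end{defi}

A block retains the values of $F(y|x)$ near one cell. So a rule is local if it asks that some function of $F(y|x)$ and its differences up to a fixed order be non-negative at every cell, empty levels being skipped. The function and the order are arbitrary. All five measures in Definition~\ref{def:five} are local. Definition~\ref{def:local} asks for only one implication, so it also covers every rule implied by the distribution association, such as the expectation association $\partial E(Y|x)/\partial x\ge0$.

\section{Transitive signs with conditional independence}

\subsection{Transitivity of local measures}

\begin{thm}[Classification]\label{th:five}
A local sign rule is transitive if and only if it is the density, hazard, reversed hazard, two-sided hazard or distribution association.
\end{thm}

We assume no smoothness, linearity or invariance of the measure. The theorem shows that a local condition cannot be relaxed slightly without losing transitivity. A transitive local rule that accepts one table with a negative log odds ratio, however close to zero, must accept every table satisfying (4). If it accepts one table violating (3), it must accept every table satisfying (2).

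The restriction to finitely many levels of $Y$ is harmless. Suppose that a criterion is defined for arbitrary $Y$ and is preserved by non-decreasing transformations of $Y$ and by weak limits of the rows. Then it holds for $Y$ exactly when it holds for all non-decreasing functions of $Y$ with finitely many values, so it is determined by its tables.

\subsection{Transitivity on the scale of stringencies}

In this subsection the variables may be discrete, continuous or mixed.

\begin{thm}[All stringencies]\label{th:scale}
Let $a,b\in[1,\infty]$ and $X\ind Z|Y$. If the associations of $Y$ with $X$ and of $Z$ with $Y$ are non-negative at stringency $(a,b)$, then so is the association of $Z$ with $X$. Different pairs $(a,b)$ give different sign rules.
\end{thm}

Theorems 1 and 2 of JDG are the cases $a=b=\infty$ and $a=b=1$. Theorem~\ref{th:scale} also shows that locality cannot be dropped from Theorem~\ref{th:five}.

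When the distribution association of $Y$ with $X$ is non-negative, let $\Gamma(Y|X)$ be the largest $g\in[1,\infty]$ for which the association is non-negative at stringency $(g,g)$. It is the largest ratio of selection probabilities that cannot disturb the sign, and it is infinite exactly when the density association is non-negative. Let $\tau$ be the supremum, over $y$ and $y'$, of the total variation distance between the distributions of $Z$ given $y$ and given $y'$. Thus $0\le\tau\le1$. We set aside the case $\tau=0$, in which $X\ind Z|Y$ gives $X\ind Z$.

\begin{thm}[Inherited stringency]\label{th:gamma}
Let $X\ind Z|Y$, and let the distribution associations of $Y$ with $X$ and of $Z$ with $Y$ be non-negative. Then
\[
\Gamma(Z|X)\ \ge\ \min\left\{1+\frac{\Gamma(Y|X)-1}{\tau},\ \Gamma(Z|Y)\right\}\ \ge\ \min\{\Gamma(Y|X),\Gamma(Z|Y)\}.
\]
Neither term in the first minimum can be increased. The second is attained when $Y=X$. The first is the infimum of $\Gamma(Z|X)$ over all cases with $\Gamma(Z|Y)=\infty$ and given values of $\Gamma(Y|X)$ and $\tau$.
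\end{thm}

The hypotheses are exactly those of Theorem 2 of JDG. The conclusion adds that a chain is at least as robust to selection as its weaker link.

\section{Transitive signs without conditional independence}

\subsection{Two obstacles}

Theorem 5 of JDG obtains a non-negative density association between $X$ and $Z$ without assuming $X\ind Z|Y$. Three of its hypotheses say that $f(z|x,y)$ satisfies the cross-product inequality of Definition~\ref{def:five}(1) in each pair of arguments when the third is fixed. The inequality in $(x,y)$ is their interaction condition (3). These hypotheses leave little room.

\begin{prop}\label{pr:degenerate}
If $f(z|x,y)$ is positive on a product set and satisfies these three inequalities, then $X\ind Z|Y$ or $Y\ind Z|X$.
\end{prop}

It is natural to try to delete the interaction condition. Let $P(z|x,y)$ be specified at all pairs of levels. Call a sign rule $\cA$ {\it strongly transitive} if it contains $P(z|x)$ whenever it contains $P(y|x)$, the table of $Z$ given $X$ at each level of $Y$, and the table of $Z$ given $Y$ at each level of $X$. Theorem 6 of JDG says that the distribution association is strongly transitive. The converse also holds.

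\begin{thm}[Uniqueness]\label{th:unique}
The distribution association is the only strongly transitive sign rule, local or not.
\end{thm}

\begin{example}
Let $X$ and $Y$ be independent Bernoulli$(1/2)$ variables and $Z=\max(X,2Y)$. Every table in the hypothesis of strong transitivity has a non-negative density association. The table $P(z|x)$, with rows $(1/2,0,1/2)$ and $(0,1/2,1/2)$, does not. The zeros can be removed by misclassifying $Z$ with probabilities proportional to $\varepsilon^{(z-z')^2}$, for a small $\varepsilon>0$. So the interaction condition cannot be omitted for binary $X$, contrary to Corollary 6 of JDG.
\end{example}

\subsection{Necessary and sufficient conditions}

Sign information alone is therefore not enough for the more stringent measures, and we bring in magnitudes. As in Corollary 3 of JDG, suppose that $f(x,z|y)$ is known and the distribution $\pi$ of $Y$ is not. Here $Y$ may be a vector or an unordered variable. ``Every $\pi$'' means every $\pi$ for which the integrals involved converge absolutely and, in Theorem~\ref{th:density}, may be differentiated under the integral sign. This includes all $\pi$ with finite support. For real functions $s$, $t$ and $\gamma$ of $y$, consider the condition
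\begin{equation}\label{eq:C}
\gamma(y)\ge0\quad\text{and}\quad
\{s(y)-s(y')\}\{t(y)-t(y')\}\ \ge\ -\Big\{\sqrt{\gamma(y)}+\sqrt{\gamma(y')}\Big\}^2\qquad\forall y,y'.
\end{equation}

\begin{thm}[Density association]\label{th:density}
Let $f(x,z|y)$ be positive and twice continuously differentiable in $(x,z)$. At a given point, $\partial^2\ln f(x,z)/\partial x\partial z\ge0$ for every $\pi$ if and only if \eqref{eq:C} holds with
\[
s=\frac{\partial\ln f(x,z|y)}{\partial x},\qquad
t=\frac{\partial\ln f(x,z|y)}{\partial z},\qquad
\gamma=\frac{\partial^2\ln f(x,z|y)}{\partial x\partial z}.
\]
\end{thm}

Under MTP$_2$, and under the hypotheses of Theorem 1 or 5 of JDG, we have $\gamma\ge0$ and both $s$ and $t$ are non-decreasing in $y$. The product in \eqref{eq:C} is then non-negative. Theorem~\ref{th:density} says exactly how negative it may be.

\begin{example}
Given $Y=y$, let $(X,Z)$ be normal with unit variances, correlation $\rho\in(0,1)$ and a mean depending on $y$. Condition \eqref{eq:C} becomes
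$(d_1-\rho d_2)(d_2-\rho d_1)\ge-4\rho(1-\rho^2)$
for every difference $(d_1,d_2)$ of two means. MTP$_2$ requires the left side to be non-negative.
\end{example}

The other measures, and the density association for discrete variables, require monotonicity in $x$ of ratios
\[
R(x)=\frac{\int p(x,y)m(x,y)\,\pi(dy)}{\int p(x,y)\,\pi(dy)}.
\]
For the expectation association, $p=f(x|y)$ and $m=E(Z|x,y)$. For stringency $(a,b)$, $p=f(x|y)E\{w(Z)|x,y\}$ and $m=1-F_w(z|x,y)$, for each $z$ and each $w\in\cW_{a,b}$. For the density association, we may take $p=f(x,z|y)$ and $m=f(x,z'|y)/f(x,z|y)$, for each $z<z'$.

\begin{thm}[Ratio measures]\label{th:ratio}
Let $p>0$ and $x<x'$. Then $R(x')\ge R(x)$ for every $\pi$ if and only if \eqref{eq:C} holds with
\[
s=\frac{p(x',y)}{p(x,y)},\qquad t=m(x,y),\qquad \gamma=s\,\{m(x',y)-m(x,y)\}.
\]
\end{thm}

That two strata at a time suffice is an instance of the aggregation principle of Quah and Strulovici (2012) for single-crossing functions. Theorems~\ref{th:density} and \ref{th:ratio} add the explicit criterion, and we prove them directly.

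\section{Illustration}

Table~\ref{tab} gives the smoking data of Appleton, French and Vanderpump (1996), as grouped by JDG. Let $X=1$ for a smoker, $Z=1$ for a death, and let $Y$ be the age group. We treat the frequencies as probabilities and apply Theorem~\ref{th:ratio} to the risk difference. Then $s$ is the odds of smoking and $t$ is the risk among non-smokers.

\begin{table}[ht]
\centering
\caption{Deaths and group sizes, with the quantities in condition \eqref{eq:C}}\label{tab}
\begin{tabular}{lccccc}\hline
Age & Smokers & Non-smokers & $s$ & $t$ & $\sqrt\gamma$\\ \hline
18--34 & 5/179 & 6/219 & 0.817 & 0.027 & 0.021\\
35--54 & 41/239 & 19/199 & 1.201 & 0.095 & 0.302\\
55--64 & 51/115 & 40/121 & 0.950 & 0.331 & 0.328\\
65+ & 42/49 & 105/133 & 0.368 & 0.789 & 0.158\\ \hline
\end{tabular}
\end{table}

Among the first three groups, the product in \eqref{eq:C} is negative only for the second and third. It equals $-0.059$, well above the bound $-0.397$. So no mixture of the groups under 65 can produce the Yule--Simpson Paradox. MTP$_2$ does not give this conclusion, because the product is negative. Theorem 7 of JDG does not give it even at the observed age distribution, because the age distribution functions of smokers and non-smokers under 65 cross.

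The oldest group violates \eqref{eq:C} with each of the others. The products are $-0.342$, $-0.578$ and $-0.267$, and the bounds are $-0.032$, $-0.212$ and $-0.236$. Mixing it suitably with any one younger group reverses the sign.

\section{Discussion}

We have found all local transitive sign rules and all strongly transitive ones. Two classification problems remain. Theorem~\ref{th:scale} gives a continuum of transitive rules that are not local, but we have not described all such rules. Our tables also omit the marginal distribution of $X$, so measures that depend on it, such as correlation and quadrant dependence, lie outside Theorem~\ref{th:five}.

The conditions of Section 4.2 are necessary only when $\pi$ is unrestricted. Knowledge of $\pi$, as used in condition (1) of Theorems 6 and 7 of JDG, can establish a sign when \eqref{eq:C} fails.

\section*{Appendix}

\noindent{\it Proof of Property~\ref{pr:corners}.}
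Let $\mu$ and $\nu$ be the distributions of $Y$ given $x$ and $x'>x$. The inequality $F_w(y|x')\le F_w(y|x)$ is equivalent to
\begin{equation}\label{eq:bilinear}
\int_{(-\infty,y]}w\,d\nu\int_{(y,\infty)}w\,d\mu\ \le\ \int_{(-\infty,y]}w\,d\mu\int_{(y,\infty)}w\,d\nu .
\end{equation}
Write $w=\int_0^1I(w>r)\,dr$ in each factor. Then \eqref{eq:bilinear} holds if $\nu(J)\mu(J')\le\mu(J)\nu(J')$ for all $J=\{w>r\}\cap(-\infty,y]$ and $J'=\{w>r'\}\cap(y,\infty)$.

Indicators are limits of positive weights. So stringency $(\infty,\infty)$ is equivalent to this inequality for all $y$ and all Borel sets $J\subset(-\infty,y]$ and $J'\subset(y,\infty)$. This is equivalent to Definition~\ref{def:five}(1) by D\"umbgen and M\"osching (2023, Theorem 1).

The set $\cW_{1,\infty}$ consists of the non-increasing weights. Letting $w$ tend to the indicator of $(-\infty,y']$ gives Definition~\ref{def:five}(3). Conversely, assume (3). If $F(y|x)=0$, then $F(y|x')=0$ and \eqref{eq:bilinear} is trivial. Otherwise put $\kappa=F(y|x')/F(y|x)$. For non-increasing $w$, (3) gives $\nu(J)\le\kappa\mu(J)$ and $\nu(J')\ge\kappa\mu(J')$, which suffices. Replacing $(X,Y)$ by $(-X,-Y)$ gives the case $(\infty,1)$. The case $(1,1)$ is immediate. \qed

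\medskip
Given a sign rule $\cA$, write $\mu\preceq\nu$ if the table with rows $\mu$ at $x=0$ and $\nu$ at $x=1$ belongs to $\cA$.

\begin{lemma}\label{le:rows}
Let $\cA$ be a transitive sign rule.
\begin{enumerate}[(a)]
\item $\cA$ is preserved by non-decreasing transformations of $Y$, by increasing relabelling of $X$, and by repetition and deletion of rows. Every table in $\cA$ has a non-negative distribution association.
\item If $\cA$ is local, a table with rows $\mu_1,\dots,\mu_m$ belongs to $\cA$ if and only if $\mu_i\preceq\mu_{i+1}$ for all $i$. Moreover, $\mu\preceq\nu\preceq\xi$ implies $\mu\preceq\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The table of a non-decreasing function is concordant. Composing with such tables on either side gives all the operations except deletion. To delete rows, divide the levels of $X$ into consecutive groups, each containing one retained level, and let $X'$ be the index of the group. The table $P(x|x')$ is concordant, so $P(y|x')\in\cA$. Let the conditional probability of each retained level tend to one, and use (iii). For the last assertion, keep two rows, dichotomize $Y$ and use (ii).

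(b) Necessity follows from (a). For sufficiency, repeat every row $k$ times. Each $k$-block of the new table comes from a single pair $(\mu_i,\mu_{i+1})$ by the operations in (a). By locality the new table is in $\cA$, and we delete the copies. For the last assertion, delete the middle row of $(\mu,\nu,\xi)$.
\end{proof}

In Lemmas~\ref{le:rules} to \ref{le:hazard}, $\cA$ is local and transitive. We represent a pair $(\mu,\nu)$ by its P--P plot, as is usual for invariant orderings (Lehmann and Rojo, 1992). Put
\[
A=(0,0),\qquad C=(1,0),\qquad B=(1,1).
\]
A {\it polygon} is a polygonal path from $A$ to $B$ along which both coordinates $(u,v)$ are non-decreasing. We denote it by its list of vertices in square brackets, allowing repetitions. If $y_1<\dots<y_n$ are the levels, the polygon of $(\mu,\nu)$ has successive edge vectors $(\mu\{y_j\},\nu\{y_j\})$. Every polygon arises in this way. Call it {\it good} if $\mu\preceq\nu$. By Lemma~\ref{le:rows}(a), this does not depend on the values $y_j$, and good polygons lie in the triangle $v\le u$.

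The distribution association says that the polygon lies in this triangle. For such a polygon, the reversed hazard association says that $v/u$ is non-decreasing along it, and the hazard association says that $(1-u)/(1-v)$ is non-increasing. The density association says that the polygon is convex, that is, its slopes in $[0,\infty]$ are non-decreasing.

For $0<v<u<1$ and $\ell,r\in[0,\infty)$, call the {\it germ} $(u,v;\ell,r)$ good if some good polygon enters the point $(u,v)$ with slope $\ell$ and leaves it with slope $r$.

\begin{lemma}\label{le:rules}
Good polygons and germs obey the following rules.
\begin{enumerate}[(a)]
\item (Inscription) A polygon whose vertices lie on a good polygon is good. A limit of good polygons with a fixed number of vertices is good.
\item (Convexity) Convex polygons are good. In particular, the germ $(u,v;\ell,r)$ is good if $v/u\le\ell\le r\le(1-v)/(1-u)$.
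\item (Insertion) Let $P_0,P_1,P_2$ be consecutive vertices of a good polygon, and let $T$ be the affine map sending $A,C,B$ to $P_0,P_1,P_2$. Replacing these two edges by the image under $T$ of any good polygon gives a good polygon.
\item (Multiplication) If the polygons with vertices $(u_j,v_j)$ and $(v_j,t_j)$ are good, so is the polygon with vertices $(u_j,t_j)$. If the germs $(u,v;\ell,r)$ and $(v,t;\ell',r')$ are good, so is $(u,t;\ell\ell',rr')$.
\item (Gluing) A polygon is good if each of its points has a neighborhood in the polygon that is contained in some good polygon.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding a vertex on an edge splits a level at random into two adjacent levels. Removing a vertex pools two adjacent levels. Both operations are compositions with concordant tables. The statement about limits is (iii).

(b) The polygon $[A,C,B]$ is good by (i). If $P$ lies in the triangle, then $[A,P,B]$ is inscribed in $[A,P',B]$ for some $P'$ on $CB$, so it is good. Now take a convex polygon with at least three edges and distinct slopes. Extend its first and third edges until they meet. This gives a convex polygon with one edge fewer, in which the original is inscribed, and induction applies. For the germ, put $P=(u,v)$ and note that $[A,P-\varepsilon(1,\ell),P,P+\varepsilon(1,r),B]$ is convex for small $\varepsilon$.

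(c) Let the two edges $e_j$ and $e_{j+1}$ correspond to the levels $y_j$ and $y_{j+1}$, and let the inserted polygon be that of $(\mu',\nu')$. Let $P(z|y)$ have rows $\mu'$ and $\nu'$ at these levels. Let its earlier and later rows be increasing point masses, placed below and above the supports of $\mu'$ and $\nu'$, respectively. This table is in $\cA$ by (i) and Lemma~\ref{le:rows}(b). Composing with it replaces $e_j,e_{j+1}$ by the edges $\mu'\{z_i\}e_j+\nu'\{z_i\}e_{j+1}$, as required.

(d) The first statement is the last assertion of Lemma~\ref{le:rows}(b). For the second, apply it with small $\varepsilon$ to the sequences
\[
(u-\varepsilon,\,u,\,u+\varepsilon),\qquad (v-\ell\varepsilon,\,v,\,v+r\varepsilon),\qquad (t-\ell\ell'\varepsilon,\,t,\,t+rr'\varepsilon).
\]
The two polygons needed are good by (a).

(e) By compactness, we can subdivide the polygon so finely that any $k$ consecutive edges lie in one good polygon. In the corresponding table, each two-row $k$-block has a polygon inscribed in a good polygon. One-row blocks are in $\cA$ by (i). Locality and (a) complete the proof.
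\end{proof}

The next two lemmas amplify one small violation into a whole class of tables.

\begin{lemma}\label{le:twosided}
If some good polygon is not convex, then every polygon with a non-negative two-sided hazard association is good.
\end{lemma}

\begin{proof}
{\it Step 1: a sharp corner near $C$.}
Some good polygon has a vertex $(u^*,v^*)$ at which the slope strictly decreases. The incoming slope is positive, so $0<v^*\le u^*$. For $0<\delta\le1/4$, insert this polygon in the first two edges of the convex polygon $[A,(\delta,0),(2\delta,\delta),B]$. The affine map is $(u,v)\mapsto\delta(u+v,v)$. It changes a slope $\ell$ into $\ell/(1+\ell)$, and $\infty$ into $1$. Put $u_0=(u^*+v^*)/4$ and $\theta=v^*/(u^*+v^*)$. We obtain constants $1\ge\alpha>\beta\ge0$ such that
\[
(u,\theta u;\alpha,\beta)\ \text{ is good for all } 0<u\le u_0 .
\]
By multiplication, $(u_0,\theta^nu_0;\alpha^n,\beta^n)$ is good for every $n\ge1$.

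Fix $\eta\in(\beta,\alpha)$ and put $u_n=1-(1-u_0)\eta^n$. The germ $(u_n,u_0;\eta^{-n},\eta^{-n})$ lies on the convex polygon $[A,(1-\eta^n,0),B]$. One more multiplication gives a good germ at $C_n=(u_n,\theta^nu_0)$ with incoming slope $(\alpha/\eta)^n$ and outgoing slope $(\beta/\eta)^n$. Let $e_n^-$ and $e_n^+$ be its incoming and outgoing unit directions. Then
\[
C_n\to C,\qquad e_n^-\to(0,1),\qquad e_n^+\to(1,0).
\]

{\it Step 2: moving the corner.}
We claim that $(u,v;\ell,r)$ is good whenever
\begin{equation}\label{eq:concave}
v/u<r<\ell<(1-v)/(1-u).
\end{equation}
Put $P=(u,v)$. Fix $\varepsilon>0$ so small that $[A,P-\varepsilon(1,r),P,P+\varepsilon(1,\ell),B]$ has positive, finite and strictly increasing slopes. Let $T_n$ be the affine map that sends $C_n$ to $P$ and whose linear part sends $e_n^-$ to $\varepsilon(1,\ell)$ and $e_n^+$ to $\varepsilon(1,r)$. Then
\[
T_nA\to P-\varepsilon(1,r),\qquad T_nC\to P,\qquad T_nB\to P+\varepsilon(1,\ell).
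\]
So $[A,T_nA,T_nC,T_nB,B]$ is a convex polygon for large $n$. Insert in its middle two edges a good polygon carrying the germ at $C_n$. The result enters $P$ with slope $\ell$ and leaves it with slope $r$.

{\it Step 3: gluing.}
Consider a polygon whose vertices other than $A$ and $B$ satisfy $0<v<u<1$, with $v/u$ and $(1-v)/(1-u)$ strictly increasing from each such vertex to the next. On an edge of slope $\ell$, both $\ell u-v$ and $1-v-\ell(1-u)$ are constant. Hence $v/u\le\ell\le(1-v)/(1-u)$ at every point of the edge other than $A$ and $B$. The first inequality is strict except on the first edge, and the second is strict except on the last edge. Therefore \eqref{eq:concave} holds at each vertex where the slope decreases. All other germs are good by Lemma~\ref{le:rules}(b). The first and last edges each lie in a convex polygon with two edges. By gluing, the polygon is good.

{\it Step 4: limits.}
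Take any polygon with a non-negative two-sided hazard association. If it contains $(c,c)$ with $0<c<1$, then $v/u=1$ after that point and $(1-u)/(1-v)=1$ before it. It is then the diagonal, which is good. Otherwise its inner vertices $(u_j,v_j)$, $1\le j<n$, satisfy $v_j<u_j$. The numbers $s_j=v_j/(u_j-v_j)$ are non-decreasing, the numbers $t_j=(1-u_j)/(u_j-v_j)$ are non-increasing, and
\[
(u_j,v_j)=\frac{(1+s_j,\ s_j)}{1+s_j+t_j}.
\]
Replacing $s_j$ by $s_j+j\varepsilon$ and $t_j$ by $t_j+(n-j)\varepsilon$ in this formula gives a polygon as in Step 3. Let $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{le:hazard}
If some good polygon violates the reversed hazard condition, then the polygon $E_c=[A,(c,c),(1,c),B]$ is good for every $c\in[0,1)$.
\end{lemma}

\begin{proof}
{\it Step 1: the least slope.}
For $0<v<u<1$, put
\[
\lambda(u,v)=\inf\{\ell:(u,v;\ell,\ell)\text{ is good}\}.
\]
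By hypothesis, $v/u$ strictly decreases along some edge of a good polygon. At an interior point of this edge, its slope is less than $v/u\le1$. The edge lies in the triangle, so this point has $0<v<u<1$. Thus $\lambda(u,v)<v/u$ somewhere.

Call $c\in[0,v]$ a {\it focus} of $(u,v)$ if $(u,v;\ell,\ell)$ is good for $\ell=(v-c)/(u-c)$, the slope of the line from $(c,c)$ to $(u,v)$. Zero is always a focus, by Lemma~\ref{le:rules}(b). If $c(u,v)$ is the supremum of the foci, then
\[
\lambda(u,v)=\frac{v-c(u,v)}{u-c(u,v)}.
\]
We claim that
\begin{equation}\label{eq:focus}
\text{a focus of $(u,v)$ is a focus of $(u',v')$ whenever } v\le v'<u'\le u.
\end{equation}
To see this, insert a good polygon carrying the germ in the convex polygon $[A,C',B]$, where $C'=(u'-v,\,v'-v)/(u-v)$. The affine map is invertible, fixes every point of the diagonal, and sends $(u,v)$ to $(u',v')$.

{\it Step 2: the least slope vanishes somewhere.}
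Suppose that $\lambda>0$ everywhere. Let $0<t<v<u<1$ and $c=c(u,t)$. Multiplication and \eqref{eq:focus} give
\[
0<\lambda(u,t)\le\lambda(u,v)\lambda(v,t)\le\frac{v-c}{u-c}\cdot\frac{t-c}{v-c}=\lambda(u,t).
\]
Equality must hold in each factor, so $c(u,v)=c(v,t)=c(u,t)$. Hence $c(u,v)$ is unchanged when $[v,u]$ is replaced by a subinterval. Any two such intervals lie in a common one, so $c(u,v)$ is constant. Since $0\le c(u,v)\le v$ for all $v$, the constant is zero. Then $\lambda(u,v)=v/u$ everywhere, contradicting Step 1. So $\lambda(u_0,v_0)=0$ at some point.

{\it Step 3: touching the diagonal.}
Choose foci $c_n\to v_0$ of $(u_0,v_0)$. On the line of slope $1/2$ through $(c_n,c_n)$, let $Q_n$ be the point with ordinate $v_0+1/n$, and $Q_n'$ the point with abscissa $u_0$. For large $n$, $Q_n$ precedes $Q_n'$, and every point of the closed segment $Q_nQ_n'$ satisfies $v_0\le v<u\le u_0$. By \eqref{eq:focus}, the germ with both slopes $1/2$ is good at each of these points. By inscription, for small $\varepsilon$ the polygons
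\[
[A,Q_n,Q_n+\varepsilon(2,1),B]\quad\text{and}\quad[A,Q_n'-\varepsilon(2,1),Q_n',B]
\]
are good. They cover the two corners and the two outer edges of $[A,Q_n,Q_n',B]$, which is therefore good by gluing. In the limit,
\begin{equation}\label{eq:touch}
[A,(v_0,v_0),(u_0,(u_0+v_0)/2),B]\ \text{ is good.}
\end{equation}

{\it Step 4: iteration.}
Suppose that a good polygon passes through $(c,c)$, where $0<c<1$, and lies strictly below the diagonal between $(c,c)$ and $B$. We show that $E_c$ is good. Starting from any $u_1\in(c,1)$, choose successive points $(u_j,u_{j+1})$ on the part of the polygon from $(c,c)$ to $B$. The sequence $u_j$ is non-increasing. Its limit gives a diagonal point of this part other than $B$, so the limit is $c$. Each polygon $[A,(c,c),(u_j,u_{j+1}),B]$ is good by inscription. By multiplication, so is $[A,(c,c),(u_1,u_j),B]$. Let $j\to\infty$ and then $u_1\to1$.

Applied to \eqref{eq:touch}, this shows that $E_{v_0}$ is good. If $E_c$ is good, inserting it in its own last two edges shows that $E_{1-(1-c)^2}$ is good. So $E_c$ is good for values of $c$ arbitrarily close to one. If $E_c$ is good and $0<c'<c$, the preceding paragraph applies to the inscribed polygon $[A,(c',c'),(1,c),B]$, so $E_{c'}$ is good. Finally, $E_0=[A,C,B]$.
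\end{proof}

\noindent{\it Proof of Theorem~\ref{th:five}.}
The five measures are transitive sign rules by Property~\ref{pr:corners} and Theorem~\ref{th:scale}, whose proof below does not use this theorem. Each is a statement of monotonicity in $x$, so it can be checked on adjacent rows. For two rows it can be checked on consecutive edges or vertices of the polygon. Hence each is local with $k=4$.

Conversely, let $\cA$ be local and transitive. By Lemma~\ref{le:rows}(b), it suffices to identify the good polygons. Replacing $(X,Y)$ by $(-X,-Y)$ turns $\cA$ into another local transitive sign rule. It reflects polygons by $(u,v)\mapsto(1-v,1-u)$ and exchanges the hazard and reversed hazard conditions. So Lemma~\ref{le:hazard} has a mirror image. There are three cases.

{\it Case 1: all good polygons satisfy both conditions.}
If they are all convex, $\cA$ is the density association by Lemma~\ref{le:rules}(b). Otherwise it is the two-sided hazard association by Lemma~\ref{le:twosided}.

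{\it Case 2: exactly one of the two conditions holds for all good polygons.}
By symmetry, let it be the hazard condition. By Lemma~\ref{le:hazard}, all $E_c$ are good. Let $(\mu,\nu)$ satisfy the hazard condition. Describe each distribution by its hazards $h_j=P(Y=y_j|Y\ge y_j)$, with $h_j=1$ if the conditioning event is null. Each hazard of $\nu$ is at most the corresponding hazard of $\mu$, so we can pass from $\mu$ to $\nu$ by lowering one hazard at a time. Suppose that a step lowers $h_j$ to $h_j'$, and that the mass below $y_j$ is $c$. The two distributions agree below $y_j$ and are proportional above it, so their polygon is
\[
[A,\ (c,c),\ (c,c)+(1-c)(h_j,h_j'),\ B].
\]
If $c=1$, this is the diagonal. Otherwise it is obtained by inserting the convex polygon $[A,(h_j,h_j'),B]$ in $E_c$. Every step is good, so $\mu\preceq\nu$. Thus $\cA$ is the hazard association.

{\it Case 3: each condition fails for some good polygon.}
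Then all $E_c$ are good, and so are their mirror images $[A,(d,0),(d,d),B]$, $0<d\le1$. Inserting the latter in the former shows that $[A,(c,c),(c',c),(c',c'),B]$ is good for $0\le c<c'\le1$. Inserting a convex polygon in this one shows that
\[
[A,(c,c),(u,v),(c',c'),B]\ \text{ is good for } c\le v\le u\le c'.
\]
So lowering a distribution function at a single level is a good step. If the distribution function of $\nu$ is at most that of $\mu$, we pass from $\mu$ to $\nu$ by such steps, working from the lowest level upward. Thus $\cA$ is the distribution association. \qed

\medskip
\noindent{\it Proof of Theorem~\ref{th:scale}.}
Take $w\in\cW_{a,b}$ on the values of $Z$, and put $h(y)=E\{w(Z)|y\}\in(0,1]$. Let $y<y'$. The distribution association of $Z$ with $Y$ is non-negative, so the quantile coupling gives variables $Z_y\le Z_{y'}$ with the two conditional distributions. Then $w(Z_{y'})\le a\,w(Z_y)$ and $w(Z_y)\le b\,w(Z_{y'})$. Taking expectations shows that $h\in\cW_{a,b}$. By conditional independence,
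\begin{equation}\label{eq:tilt}
F_w(z|x)=\frac{E\{h(Y)F_w(z|Y)\,|\,x\}}{E\{h(Y)\,|\,x\}}=\int F_w(z|y)\,F_h(dy|x).
\end{equation}
The integrand is non-increasing in $y$, and $F_h(\cdot|x)$ is stochastically non-decreasing in $x$. Hence $F_w(z|x)$ is non-increasing in $x$.

Each stringency defines a sign rule. Weighting preserves identical rows and concordance, which gives (i), and $w=1$ gives (ii). A weight on a finite set extends to the line, with the same $a$ and $b$, by composition with a non-decreasing map onto that set that fixes its points. So empty levels are irrelevant, and (iii) follows by continuity of $F_w$.

Finally, for $1\le g<\infty$, consider the table with rows
\begin{equation}\label{eq:test}
(1,1,0)/2\quad\text{and}\quad(1,0,g)/(1+g).
\end{equation}
The only constraint on the weights $(w_1,w_2,w_3)$ is $w_2\le g\,w_3$. So the table is non-negative at stringency $(a,b)$ exactly when $b\le g$. Its mirror image is non-negative exactly when $a\le g$. These tables distinguish all pairs $(a,b)$. \qed

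\medskip
\noindent{\it Proof of Theorem~\ref{th:gamma}.}
The largest $g$ in the definition of $\Gamma$ exists. Indeed, if $g_n\uparrow g$, then each $w\in\cW_{g,g}$ is the limit of $\max(w,g_n^{-1}\sup w)\in\cW_{g_n,g_n}$.

Let $g\ge1$ be finite and at most the first minimum. Take $w\in\cW_{g,g}$ and put $w_0=\inf w>0$. Since $w_0\le w\le gw_0$, the function $h$ above satisfies $h\ge w_0$ and $|h(y)-h(y')|\le\tau(g-1)w_0$. Hence
\[
h(y)/h(y')\le1+\tau(g-1)\le\Gamma(Y|X).
\]
Also $g\le\Gamma(Z|Y)$, so \eqref{eq:tilt} is non-increasing in $x$. This proves the bound.

If $Y=X$, then $\Gamma(Z|X)=\Gamma(Z|Y)$. For the first term, only a finite value $g$ of $\Gamma(Y|X)$ needs proof. Let $P(y|x)$ be \eqref{eq:test}. Given $0<t<\tau$, define $\varepsilon\in(0,1]$ by $(1-\varepsilon)(1-t)=1-\tau$, and let $P(z|y)$ have rows
\[
\big(\varepsilon,\ (1-\varepsilon)t,\ 1-\tau\big),\qquad(0,\ t,\ 1-t),\qquad(0,\ 0,\ 1).
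\]
This table has a non-negative density association, and its largest total variation distance is $\tau$. Take weights proportional to $(G,G,1)$. On that scale $h_2=1+t(G-1)$ and $h_3=1$. At the lowest level of $Z$, the two values of $F_w$ are $\varepsilon G/(h_1+h_2)$ and $\varepsilon G/(h_1+g)$. Monotonicity requires $h_2\le g$, so $\Gamma(Z|X)\le1+(g-1)/t$. Let $t\uparrow\tau$. \qed

\medskip
\noindent{\it Proof of Proposition~\ref{pr:degenerate}.}
Fix $x<x'$ and $y<y'$, and put
\[
r_1(z)=\frac{f(z|x',y)}{f(z|x,y)},\qquad r_2(z)=\frac{f(z|x,y')}{f(z|x,y)}.
\]
Both are non-decreasing and have mean one under $f(z|x,y)$. The interaction condition says that $f(z|x',y')\ge r_1(z)r_2(z)f(z|x,y)$. Integration gives $E(r_1r_2)\le1$. Two non-decreasing functions of one variable have positive covariance unless one of them is almost surely constant. So $r_1=1$ or $r_2=1$ almost everywhere, and the interaction condition holds with equality almost everywhere.

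These equalities show that $f(z|x,y')/f(z|x,y)$ never depends on $x$. If $f(\cdot|x,y)\ne f(\cdot|x',y)$ for some $x$, $x'$ and $y$, the dichotomy forces this ratio to equal one for every $y'$, and so $Y\ind Z|X$. Otherwise $X\ind Z|Y$. \qed

\medskip
\noindent{\it Proof of Theorem~\ref{th:unique}.}
For the distribution association and $x<x'$, the hypotheses give
\[
E\{F(z|x',Y)|x'\}\le E\{F(z|x,Y)|x'\}\le E\{F(z|x,Y)|x\},
\]
which is strong transitivity.

Conversely, let $\cA$ be strongly transitive. It contains the tables with identical rows, so it is transitive. By Lemma~\ref{le:rows}(a), all its tables have a non-negative distribution association. Now let $P(z|x)$ be any table with this property. Take $U$ uniform on $(0,1)$ and independent of $X$, and put $Z=F^{-1}(U|X)$. The numbers $F(z|x)$ cut $(0,1)$ into finitely many intervals; let $Y$ be the index of the one containing $U$. Then $Y\ind X$, and $Z$ is a function of $(X,Y)$ that is non-decreasing in each argument. By (i), all tables in the hypothesis of strong transitivity belong to $\cA$. Hence $P(z|x)\in\cA$. \qed

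\begin{lemma}\label{le:cov}
Condition \eqref{eq:C} implies $E_q(\gamma+st)\ge E_q(s)E_q(t)$ for every distribution $q$ under which $s$, $t$ and $\gamma+st$ are integrable. Conversely, this inequality for all $q$ with at most two support points implies \eqref{eq:C}.
\end{lemma}

\begin{proof}
For the converse, point masses give $\gamma\ge0$. Let $D$ be the product in \eqref{eq:C}. For masses $\alpha$ and $1-\alpha$ at $y$ and $y'$, the inequality reads
\[
-D\le\frac{\gamma(y)}{1-\alpha}+\frac{\gamma(y')}{\alpha}.
\]
The infimum of the right side over $0<\alpha<1$ is $\{\sqrt{\gamma(y)}+\sqrt{\gamma(y')}\}^2$.

Now assume \eqref{eq:C}, and put $d=s-E_q(s)$. If $d=0$ almost surely, the inequality follows from $\gamma\ge0$. Otherwise $d$ takes both signs. Whenever $d(y)>0>d(y')$, condition \eqref{eq:C} and the Cauchy--Schwarz inequality give
\[
t(y')-t(y)\le\frac{\{\sqrt{\gamma(y)}+\sqrt{\gamma(y')}\}^2}{d(y)+|d(y')|}\le\frac{\gamma(y)}{d(y)}+\frac{\gamma(y')}{|d(y')|}.
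\]
So there is a finite $\kappa$ with $t+\gamma/d\ge\kappa$ on $\{d>0\}$ and $t+\gamma/d\le\kappa$ on $\{d<0\}$. Then $\gamma+d(t-\kappa)\ge0$ everywhere, and we take expectations.
\end{proof}

\noindent{\it Proof of Theorems~\ref{th:density} and \ref{th:ratio}.}
For Theorem~\ref{th:density}, let $q(dy)\propto f(x,z|y)\pi(dy)$. Differentiating $f(x,z)=\int f(x,z|y)\pi(dy)$ gives
\[
\frac{\partial^2\ln f(x,z)}{\partial x\partial z}=E_q(\gamma+st)-E_q(s)E_q(t).
\]
For Theorem~\ref{th:ratio}, let $q(dy)\propto p(x,y)\pi(dy)$. Then $R(x)=E_q(t)$ and $R(x')=E_q(\gamma+st)/E_q(s)$, with $E_q(s)>0$. In both cases every $q$ with finite support arises from some $\pi$ with finite support. Lemma~\ref{le:cov} gives both directions. \qed

\section*{References}
\begin{description}
\item \textsc{Appleton, D. R., French, J. M.} and \textsc{Vanderpump, M. P. J.} (1996). Ignoring a covariate: an example of Simpson's paradox. \textit{Am. Stat.} \textbf{50}, 340--341.
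\item \textsc{Aronow, P. M.} and \textsc{Lee, D. K. K.} (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. \textit{Biometrika} \textbf{100}, 235--240.
\item \textsc{Cap\'era\`a, P.} (1988). Tail ordering and asymptotic efficiency of rank tests. \textit{Ann. Statist.} \textbf{16}, 470--478.
\item \textsc{Cox, D. R.} and \textsc{Wermuth, N.} (2003). A general condition for avoiding effect reversal after marginalization. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{65}, 937--941.
\item \textsc{Daley, D. J.} (1968). Stochastically monotone Markov chains. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{10}, 305--317.
\item \textsc{D\"umbgen, L.} and \textsc{M\"osching, A.} (2023). On stochastic orders and total positivity. arXiv:2209.07868.
\item \textsc{Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N.} and \textsc{Zwiernik, P.} (2017). Total positivity in Markov structures. \textit{Ann. Statist.} \textbf{45}, 1152--1184.
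\item \textsc{Fuchs, S.} and \textsc{Wang, Y.} (2026). An MTP$_2$ property for conditional distributions. arXiv:2607.24394.
\item \textsc{Jiang, Z., Ding, P.} and \textsc{Geng, Z.} (2015). Qualitative evaluation of associations by the transitivity of the association signs. \textit{Statistica Sinica} \textbf{25}, 1065--1079. arXiv:1405.4258.
\item \textsc{Karlin, S.} (1968). \textit{Total Positivity}, Vol. I. Stanford University Press.
\item \textsc{Karlin, S.} and \textsc{Rinott, Y.} (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \textit{J. Multivariate Anal.} \textbf{10}, 467--498.
\item \textsc{Lehmann, E. L.} and \textsc{Rojo, J.} (1992). Invariant directional orderings. \textit{Ann. Statist.} \textbf{20}, 2100--2110.
\item \textsc{Lehrer, E.} and \textsc{Wang, T.} (2023). Weighted utility and optimism/pessimism: a decision-theoretic foundation of various stochastic dominance orders. Manuscript, Durham University repository.
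\item \textsc{Lynch, J., Mimmack, G.} and \textsc{Proschan, F.} (1987). Uniform stochastic orderings and total positivity. \textit{Canad. J. Statist.} \textbf{15}, 63--69.
\item \textsc{M\"uller, A., Scarsini, M., Tsetlin, I.} and \textsc{Winkler, R. L.} (2017). Between first- and second-order stochastic dominance. \textit{Management Sci.} \textbf{63}, 2933--2947.
\item \textsc{Quah, J. K.-H.} and \textsc{Strulovici, B.} (2012). Aggregating the single crossing property. \textit{Econometrica} \textbf{80}, 2333--2348.
\item \textsc{Siburg, K. F.} and \textsc{Strothmann, C.} (2021). Stochastic monotonicity and the Markov product for copulas. \textit{J. Math. Anal. Appl.} \textbf{503}, 125348.
\item \textsc{VanderWeele, T. J.} and \textsc{Robins, J. M.} (2010). Signed directed acyclic graphs for causal inference. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{72}, 111--127.
\item \textsc{Whitt, W.} (1980). Uniform conditional stochastic order. \textit{J. Appl. Probab.} \textbf{17}, 112--123.
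\end{description}

\end{document}
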